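# Large labels make gradient flow infinitely sensitive to its seed: an exact Hölder exponent in high-dimensional phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far two runs of gradient flow drift apart when they use the same data and almost the same initialization. We consider real phase retrieval with Gaussian measurements, the quartic loss, a spherical constraint and a warm start of magnetization $m_0\in[0,1)$. We first send the dimension to infinity, at fixed time and fixed sample complexity $\alpha$, and then send the initial distance $\epsilon$ to zero. We prove that the distance at time $t$ is $\epsilon^{\gamma(t)+o(1)}$, and we compute $\gamma$ in closed form. The exponent does not depend on $\alpha$. It equals one up to the time $t_c=1/(2(1-m_0^2))$ and is smaller afterwards, so that no finite Lyapunov exponent describes the flow. It has infinitely many kinks and decays as $t^{-0.2938\ldots}$. Along the way we show that the order parameters of this non-Lipschitz model have a deterministic limit at every fixed time.

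## 1. Introduction

The outcome of gradient-based training on a non-convex loss depends on the random seed. In high dimension this dependence can be studied by dynamical mean-field theory (DMFT), which replaces the flow by an effective process for a single sample. Mignacco, Urbani and Zdeborová [1] applied DMFT to phase retrieval. In one experiment (their Figure 1, bottom row) they keep the dataset fixed and redraw only the noise vector of the warm start. The runs spread over very different magnetizations.

Their seeds are independent. Here we ask the infinitesimal version of the question: *if two seeds differ by $\epsilon$, how far apart are the two runs at time $t$?*

For a loss with a Lipschitz derivative, the distance is at most $\epsilon e^{Ct}$. The quartic loss is not of this kind. A sample with label $y$ has two wells, separated by a barrier of curvature $-y^2$, and Gronwall's inequality only gives a factor $N^{O(t)}$ in dimension $N$. A large label has probability about $e^{-y^2/2}$, and it can amplify a perturbation by $e^{y^2t}$. The two effects are on the same scale, and we determine the outcome of their competition.

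Our results concern full-batch gradient flow with Gaussian data, with $N\to\infty$ taken before $\epsilon\to0$. They hold for every $\alpha>0$ and $m_0\in[0,1)$.

- We prove that the overlaps have deterministic limits at every fixed time. These are obtained from the DMFT of a clipped loss, whose response function stays bounded as the clipping is removed (Theorem 1).
- We compute the exact exponent $\gamma(t)$ of the distance between the two runs (Theorem 2). The amplification of a small perturbation is finite before $t_c$ and infinite after it.
- We identify the mechanism. Rare samples fall into opposite wells in the two runs, and each generation of such samples triggers a larger one.

**Further related works —** The DMFT equations of [1] follow [2]. Rigorous versions were obtained for flows by Celentano, Cheng and Montanari [3], whose theorem is our starting point, and for stochastic algorithms in [4, 5]. The theorem of [3] needs a Lipschitz derivative of the loss, and Chen and Shen [6] treat phase retrieval after cutting off the quartic loss. The effect found here is absent at any fixed cutoff. Gradient dynamics for phase retrieval is also studied in [7, 8] and, with diverging $\alpha$, in [9]. These works concern recovery of the signal.

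Sensitivity of training to small perturbations has been measured experimentally in [10]. DMFT gives finite Lyapunov exponents for random networks of smooth units [11]. In networks of threshold units, a small perturbation flips a proportional fraction of the units, which makes the Lyapunov exponent infinite [12]. We borrow this picture, although our flow is smooth and the thresholds emerge only after a finite time. We also use Yudovich's logarithmic stability argument [13]. It allows a Hölder exponent decaying as $e^{-Ct}$, a rate that is attained in fluid mechanics [14]. The decay here turns out to be a power law. We know of no earlier computation of such an exponent for a learning dynamics.

## 2. The model and the data

The signal $w^{(0)}$ is uniform on the sphere $|w|^2=N$. The matrix $A\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1/N)$ entries and rows $a_\mu$, and $M/N\to\alpha\in(0,\infty)$. We write $h_\mu=a_\mu\cdot w$ and $h_{0\mu}=a_\mu\cdot w^{(0)}$. The labels are $y_\mu=|h_{0\mu}|$, and the loss is

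$$\mathcal L(w)=\sum_{\mu=1}^M v(h_\mu,h_{0\mu}),\qquad v(h,h_0)=\tfrac14(h^2-h_0^2)^2,\qquad f=\partial_hv .$$

## 3. The analyzed algorithm

**Gradient flow —** The weights follow

$$\dot w=-\hat\nu(t)\,w-\sum_\mu a_\mu f(h_\mu,h_{0\mu}),\qquad \hat\nu=-\frac1N\sum_\mu h_\mu f(h_\mu,h_{0\mu}).\tag{1}$$

The multiplier $\hat\nu$ keeps $w$ on the sphere. Appendix G treats ridge regularization.

**Warm initialization —** As in [1], we take $w(0)=m_0w^{(0)}+c_N\zeta$. The seed $\zeta$ is an independent standard Gaussian vector, and $c_N>0$ is fixed by $|w(0)|^2=N$. Thus $c_N\to c_0=\sqrt{1-m_0^2}$.

**Two runs —** A second run $w'$ uses the same data and the seed

$$\zeta'=\zeta\cos\epsilon+\tilde\zeta\sin\epsilon,\qquad 0<\epsilon\le1,$$

where $\tilde\zeta$ is an independent copy of $\zeta$. The two runs are exchangeable.

## 4. Characterization of the dynamics

Fix a smooth odd function $\pi$ with $0\le\pi'\le1$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$, with $|\pi|\le3/2$. For $K\ge1$, put

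$$Y=K|\pi(h_0/K)|,\qquad \hat h=2K\pi(h/2K),\qquad f_K(h,h_0)=\hat h(\hat h^2-Y^2).$$

The *clipped flow* $w^K$ is (1) with $f$ replaced by $f_K$.

As $N\to\infty$, two clipped runs are described by a centered Gaussian process $(h_0,z,z')$. Its covariances are the limiting overlaps of $w^{(0)}$ and the two runs. A typical sample follows

$$h(t)=z(t)-\int_0^tR(t,r)f_K(h(r),h_0)\,dr,\tag{2}$$

and $h'$ solves the same equation with input $z'$. Let $k(t)=\partial_hf_K(h(t),h_0)$, and let $\nu$ be the limit of the multiplier. The response $R$ is deterministic, with $R(s,s)=1$, and satisfies

$$G(t,s)=R(t,s)-\int_s^tR(t,r)k(r)G(r,s)\,dr,\tag{3}$$

$$Q(t,s):=\partial_tR(t,s)=-\nu(t)R(t,s)-\alpha\,\mathbb E[k(t)G(t,s)].\tag{4}$$

These statements are derived from [3] in Appendix A. The difficulty is to control them uniformly in $K$, because the obvious bound $|G|\lesssim e^{Y^2(t-s)}$ ceases to be uniformly integrable at $t-s=1/2$.

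**Theorem 1.** *Fix $\alpha>0$, $m_0\in[0,1)$ and $T<\infty$.*

*(i) There is $\Lambda=\Lambda(\alpha,m_0,T)$ such that $|Q(t,s)|\le\Lambda$ for all $K\ge1$ and $0\le s\le t\le T$.*

*(ii) For every $\delta>0$,*
$$\lim_{K\to\infty}\limsup_{N\to\infty}\mathbb P\Big(\sup_{t\le T}|w(t)-w^K(t)|>\delta\sqrt N\Big)=0 .$$

*Consequently all overlaps of $w^{(0)},w(t),w'(s)$ converge in probability. Their limits are the $K\to\infty$ limits of the covariances of $(h_0,z,z')$.*

The proof is in Appendix C. In particular the limit in probability

$$d_\epsilon(t)=\lim_{N\to\infty}|w(t)-w'(t)|/\sqrt N$$

exists and is deterministic.

## 5. Results for the dynamics

Define

$$t_c=\frac12+\frac{m_0^2}{2c_0^2}=\frac1{2(1-m_0^2)},\qquad 
\gamma(t)=\min\Big\{1,\ \min_{n\ge1}\Big[2\Big(1-(1+t/t_c)^{-1/n}\Big)\Big]^{-n}\Big\},\tag{5}$$

with $\gamma(0)=1$.

**Theorem 2.** *For every $\alpha>0$, $m_0\in[0,1)$ and $t\ge0$,*

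$$\lim_{\epsilon\to0}\frac{\log d_\epsilon(t)}{\log\epsilon}=\gamma(t).$$

*If $t<t_c$, the ratio $d_\epsilon(t)/\epsilon$ stays between two positive constants as $\epsilon\to0$.*

The proof occupies Appendices D–F.

**The critical time —** We have $\gamma(t)<1$ exactly when $t>t_c$. A warmer start postpones the transition but does not remove it, and more data do not move it. The transition is also visible in the Jacobian.

**Corollary 3.** *If $t>t_c$, then $N^{-1}\mathbb E\|\partial w(t)/\partial\zeta\|_F^2\to\infty$ as $N\to\infty$.*

*Proof.* Along the path $\zeta\cos\vartheta+\tilde\zeta\sin\vartheta$, position and velocity are independent standard Gaussian vectors. Hence $\mathbb E|w(t)-w'(t)|^2\le\epsilon^2\,\mathbb E\|\partial w(t)/\partial\zeta\|_F^2$. The lower limit in question is therefore at least $d_\epsilon(t)^2/\epsilon^2$, which diverges as $\epsilon\to0$. ∎

**The cascade —** The following heuristic explains (5) and guides the proof. Take a sample with $y^2=u\log(1/\epsilon)$. Having this label and starting near the barrier $h=0$ has probability $\epsilon^{ut_c}$. Staying there until time $t$ costs a further factor $\epsilon^{ut}$.

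A perturbation of size $\epsilon^{\gamma(s)}$ received at time $s$ grows to order one by time $t$ if $u=\gamma(s)/(t-s)$. The sample can then fall into opposite wells in the two runs. Such samples contribute their probability to the squared distance, which suggests

$$\gamma(t)=\min\Big\{1,\ \inf_{s<t}\gamma(s)\frac{t_c+t}{2(t-s)}\Big\}.$$

The solution is (5), and $n$ counts the generations of such samples.

**Long times —** The first generation dominates on $[t_c,8t_c]$, where $\gamma(t)=(t+t_c)/2t$. The second takes over at $8t_c$, and every later change of generation produces a kink. As $t\to\infty$,

$$\gamma(t)=(1+o(1))\,(t/t_c)^{-p_*},\qquad (1+p_*)^{1+p_*}=2p_*^{\,p_*},\qquad p_*=0.2938\ldots\tag{6}$$

For any $\beta>0$, a perturbation $\epsilon$ therefore grows beyond $\epsilon^\beta$ in a time that does not depend on $\epsilon$, once $\epsilon$ is small.

**The order of the limits —** At fixed $N$ the flow is smooth, and the largest label has $y^2\approx2\log N$. Theorem 2 is driven by labels with $y^2$ of order $\log(1/\epsilon)$, so it needs $N\to\infty$ first. We make no claim about the system sizes simulated in [1], or about $t\to\infty$ at fixed $\epsilon$.

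## 6. Conclusion

In the high-dimensional limit, gradient flow on the quartic phase retrieval loss loses its Lipschitz dependence on the seed at an explicit finite time. Its Hölder exponent then follows a law in which the sample complexity plays no role. The mean response stays finite throughout, so this transition does not show up as a divergence of that quantity.

It would be interesting to compare with the stochastic algorithms of [1], run twice with the same noise. We expect Langevin dynamics to have the same exponent. Persistent stochastic gradient descent may behave differently, because a sample that enters the mini-batch late need not have waited on its barrier. We have not proved either statement.

## Appendix A. Derivation of the DMFT equations

Fix $T\ge1$. Constants $C,c>0$ may depend on $\alpha,m_0,T$ and on other fixed parameters, but never on $K$ or $\epsilon$. Constants $C_K$ may also depend on $K$. For a path $x$, let $|\dot x|_2$ be the $L^2[0,T]$ norm of its derivative and $\|x\|=|x(0)|+|\dot x|_2$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

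Let $v_K=\int_Y^{|h|}f_K$. We have $Y\le\min(|h_0|,3K/2)$, and $3K^3\le|f_K|\le27K^3$ for $|h|\ge2K$. It follows that

$$\partial_hf_K\ge-Y^2,\quad f_K/h\ge-Y^2,\quad|\partial_hf_K|\le3\hat h^2+Y^2,\quad \partial_hf_K\ge0\ \text{ if }|h|\ge0.6Y,\tag{A1}$$

$$0\le v_K\le h^4+Y^4,\qquad \hat h^4+|h|+|hf_K|\le C(1+v_K+Y^4).\tag{A2}$$

We work on an event of probability tending to one, on which $\|A\|_{\rm op}\le C$ and $\sum_\mu\big(e^{y_\mu^2/4}+h_\mu(0)^4+h_\mu'(0)^4\big)\le CN$. Energy dissipation and (A2) give

$$\sum_\mu v_K(h_\mu(t),h_{0\mu})+\int_0^t|\dot w|^2\le CN,\qquad|\hat\nu|\le C_*.\tag{A3}$$

The same bounds hold for the unclipped flow.

**A prescribed multiplier —** We use the following result [3, Theorems 1 and 2]. Consider $\dot\theta=-\theta B(t)-\alpha^{-1}A^\top\ell(A\theta)$, where $\theta$ has $N$ rows and a fixed number of columns. Assume that:

- $\ell$ acts row-wise and is Lipschitz with Lipschitz Jacobian;
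- $B$ is deterministic, symmetric, bounded and Lipschitz;
- $\theta(0)$ is independent of $A$, and its empirical row distribution converges together with its second moments.

Then the DMFT system [3, (15)–(16)] has a unique solution with locally bounded kernels. The empirical laws of the row paths of $\theta$ and $A\theta$ converge weakly, in probability, to the laws of its two effective processes.

Apply this to $\theta=(w,w',w^{(0)})$, with $B=\mathrm{diag}(\nu,\nu,0)$ for a prescribed Lipschitz function $\nu$, and $\ell(r)=\alpha(f_K(r_1,r_3),f_K(r_2,r_3),0)$. Picard iteration of the response equations preserves upper triangular matrices with zero $(1,2)$ entry. The first two diagonal entries of the response agree by exchangeability and uniqueness. Calling them $R$, the system of [3] gives (2) and

$$\partial_tR(t,s)=-(\nu(t)+\alpha\mathbb Ek(t))R(t,s)+\alpha\int_s^t\mathbb E[k(t)G(t,r)k(r)]R(r,s)\,dr .$$

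This is (4), because (3) also implies $G(t,s)=R(t,s)-\int_s^tG(t,r)k(r)R(r,s)\,dr$.

The covariance of $(h_0,z,z')$ is that of the limiting row of $\theta$, and it equals the limit of the overlaps. Indeed, finitely many of the weight vectors have a jointly rotation-invariant law. Their empirical coordinate distribution is therefore asymptotically Gaussian, with covariance equal to their bounded overlap matrix. Weak convergence forces this matrix to converge.

**The Lagrange multiplier —** Let $|\nu|\le C_*$. Along the flow with prescribed multiplier $\nu$, the quantity $-N^{-1}\sum h_\mu f_K$ is $C_K$-Lipschitz in time. Since $f_K$ is bounded, it converges uniformly, in probability, to a deterministic function $\Psi[\nu]$. Comparing with the spherical clipped flow by Gronwall's inequality gives

$$|\hat\nu-\Psi[\nu]|(t)\le C_K\int_0^t|\hat\nu-\nu|+o_{\mathbb P}(1).$$

Start from $\nu_0=0$, and let $\nu_{j+1}$ be $\Psi[\nu_j]$ truncated to $[-C_*,C_*]$. Then $\sup|\hat\nu-\nu_j|\le C_*(C_KT)^j/j!+o_{\mathbb P}(1)$. Hence $\hat\nu$ converges to a deterministic Lipschitz function $\nu$, which is the same for both runs. The spherical clipped flows are within $o(\sqrt N)$ of the flows with this multiplier.

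**Moments —** Deleting sample $\mu$ changes the clipped trajectory by at most $C_K$ in Euclidean norm, again by Gronwall's inequality. Thus $|h_\mu(t)|$ is at most $C_K$ plus the modulus of a standard Gaussian variable. Empirical averages of continuous functions of polynomial growth, of the gaps at finitely many times, therefore converge. So do their time integrals.

**Consequences —** Write

$$\Delta=z-z',\quad \bar z=\tfrac12(z+z'),\quad \Delta h=h-h',\quad \Delta f=f_K(h,h_0)-f_K(h',h_0),$$

and $D(t)=d(t)^2=\mathbb E\Delta(t)^2$. By exchangeability, $\Delta$ is independent of $(h_0,\bar z)$. We pass to the limit in (A3), in the bound on $\|A\|_{\rm op}$, and in the equation of motion. For the path norms we use finite differences and then refine the partition. The result is

$$|\nu|+\mathbb E\hat h(t)^4+\mathbb E\|z\|^2+\mathbb E\|h\|^2\le C,\tag{A4}$$

$$\Big\|\sum_ib_i\Delta h(t_i)\Big\|_2\le C\Big\|\sum_ib_i\Delta(t_i)\Big\|_2\quad\text{for all finite sums},\tag{A5}$$

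$$\partial_t\mathbb E[\Delta(t)\Delta(0)]=-\nu\,\mathbb E[\Delta(t)\Delta(0)]-\alpha\mathbb E[\Delta f(t)\Delta(0)],\qquad \dot D=-2\nu D-2\alpha\mathbb E[\Delta f\,\Delta h].\tag{A6}$$

Also $D(0)=2c_0^2(1-\cos\epsilon)$. The variable $Z=1+|h_0|+\|z\|+\|z'\|$ is built from Gaussian norms with bounded second moments, so $\mathbb Ee^{cZ^2}\le C$.

## Appendix B. A single sample

In this appendix we assume $|Q|\le\Lambda$, with $\Lambda\ge1$. Constants may depend on $\Lambda$, and $Y_0$ is a sufficiently large constant.

**Linear equations —** For a bounded function $k$ and an input $\phi$, consider

$$U(t)=\phi(t)-\int_s^tR(t,r)k(r)U(r)\,dr,\qquad V(t)=\int_s^t|kU|.$$

Let $G$ be defined from this $k$ by (3). Summing the Neumann series gives

$$U(t)=\phi(t)-\int_s^tG(t,r)k(r)\phi(r)\,dr.\tag{B1}$$

Differentiation gives $\dot U=\dot\phi-kU-\int_s^tQ(t,r)k(r)U(r)\,dr$. Hence, for $0<\theta\le1$ and $k_-=\max(-k,0)$,

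$$\frac d{dt}(|U|+\theta V)\le\big((1+\theta)k_-+\Lambda/\theta\big)(|U|+\theta V)+|\dot\phi|.\tag{B2}$$

Call $k$ *unstable* if $Y\ge Y_0$ and $Y^2-3Y\le-k\le Y^2$. In that case put $\omega=Y^2-4Y$, $\theta_0=2\Lambda/Y^2$ and $P=|U|-\theta_0V$. Since $(1-\theta_0)|k|\ge\omega$ and $\omega\theta_0\ge\Lambda$,

$$\dot P\ge(1-\theta_0)|k||U|-\Lambda V-|\dot\phi|\ge\omega P-|\dot\phi|.\tag{B3}$$

So once $P>|\dot\phi|_2/Y$, the sign of $U$ never changes again. If $\phi(s)>2|\dot\phi|_2/Y$, then (B3) and (B2) with $\theta=1/Y$ give

$$\tfrac12\phi(s)e^{\omega(t-s)}\le U(t)\le\|\phi\|\,e^{Y^2(t-s)+CY}.\tag{B4}$$

This applies in particular to $G(\cdot,s)$, whose input is $R(\cdot,s)$.

**The nonlinear equation —** Let $h$ solve (2) with an input $x$ in place of $z$. Define the exit time from the barrier by

$$\sigma=\inf\{t:|h(t)|\ge\sqrt Y\}.$$

Call a random input *admissible* if $(h_0,x)$ is centered Gaussian, $\mathbb E\|x\|^2\le C$, and $x(0)=m_0h_0+\varrho g$. Here $g$ is standard Gaussian and independent of $h_0$, and $c_0/2\le\varrho\le c_0$.

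**Lemma 4.** *Let $Z\ge1+|h_0|+\|x\|$, and let $k=\partial_hf_K$ along $h$.*

*(a) We have $|\hat h|\le CZ$, $|h|\le CZ^4$, $|k|\le CZ^2$ and $\int_0^T|f_K|\le CZ^2$.*

*(b) Suppose $Y\ge Y_0$ and $Z\le Y^{9/8}$. If $h(r)\ge\sqrt Y/2$, then $h\ge\min(h(r),0.9Y)-1$ at all later times, and $h\ge0.8Y$ after time $r+50Y^{-3/2}$. The same holds for $-h$.*

*(c) We have $|G(t,s)|+\int_s^t|k(r)G(r,s)|\,dr\le\exp\big(CZ^{16/9}+Y^2(\sigma\wedge t-s)_+\big)$.*

*(d) If $x$ is admissible and $r\le T$, then*
$$\mathbb P(\sigma>r\mid h_0)\le\exp\Big(C+C|h_0|^{3/2}-\frac{m_0^2h_0^2}{2c_0^2}-Y^2r\Big).$$
*Consequently $\mathbb Ee^{qY^2(\sigma\wedge t)}\le C$ for fixed $q\ge1$ and $t\le T$ with $(q-1)t<t_c$.*

*Proof.* (a) Write $\dot h=-f_K+b$, with $b=\dot x-\int_0^tQf_K$. Then

$$\frac d{dt}v_K\le-\tfrac12f_K^2+\dot x^2+\Lambda^2T\int_0^tf_K^2 .$$

Gronwall's inequality gives $v_K+\int f_K^2\le CZ^4$. Now use (A1) and (A2).

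(b) By (a), on every interval $I$ we have $\int_I|b|\le Z|I|^{1/2}+CZ^2|I|\le1+CY^{9/4}|I|$. For $\sqrt Y/4\le h\le0.9Y$ we have $-f_K\ge Y^{5/2}/25$. If $h$ stays in this range on $I$, its increment is therefore at least $Y^{5/2}|I|/50-1$. Both claims follow.

(c) If $Y<Y_0$ or $Z>Y^{9/8}$, then $Y^2\le CZ^{16/9}$, and (B2) with $\theta=1$ suffices. Otherwise, (b) and (A1) show that $k_-=0$ after time $\sigma+50Y^{-3/2}$. Use (B2) with $\theta=1/Y$.

(d) Write $x=\psi g+x^\perp$, with $\psi(t)=\mathbb E[x(t)g]$. Then $\psi(0)=\varrho$ and $\|\psi\|\le C$. Condition on $(h_0,x^\perp)$, which is independent of $g$.

The event $\sigma>r$ requires $|m_0h_0+\varrho g|<\sqrt Y$. On this interval the density of $g$ is at most $\exp(C|h_0|^{3/2}-m_0^2h_0^2/2c_0^2)$, which settles the case $Y<Y_0$.

For $Y\ge Y_0$, take two values of $g$ for which $\sigma>r$. On $[0,r]$ the difference of the two solutions obeys a linear equation with unstable $k$ and input proportional to $\psi$. This difference is at most $2\sqrt Y$. By (B4), the two values of $g$ are within $C\sqrt Ye^{-\omega r}$ of each other, which proves the tail bound. Integrating it over $r$ and $h_0$, with $Y\le|h_0|$ and (5), gives the moment bound. ∎

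## Appendix C. Proof of Theorem 1

At fixed $K$ the kernel $Q$ is bounded. We show that the bound is uniform in $K$, by induction over time windows of a fixed length.

**Near the diagonal —** Let $q(\tau)=\sup\{|Q(t,s)|:t-s\le\tau\}$ and $S(\tau)=\int_0^\tau q$. Apply (B2) with $\theta=1$ and with $q(t-s)$ in place of $\Lambda$. For $t-s\le\tau$ this gives

$$|G(t,s)|\le(1+S(\tau))\,e^{2Y^2\tau+S(\tau)}.$$

By (A1) and (A4), $\|k(t)\|_2\le C$. So for $\tau\le1/16$, (4) yields $q\le C(1+S)e^S$. Since $S'=q$ and $S(0)=0$, there is a constant $\kappa_0>0$ with $q(\kappa_0)\le C$.

**Extension —** Fix $1<p<1+1/(4T)$, with conjugate exponent $p'$, and fix $\kappa\le\kappa_0$ with $6\kappa p'<1/4$. Suppose that $Q$ is bounded uniformly in $K$ up to time $t_0$. We extend the bound to $(t_0+\kappa)\wedge T$. The constants may depend on the earlier bound, but $\kappa$ does not. Only $s\le t_0<t$ needs attention.

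Since $t_c\ge1/2$, Lemma 4(c,d) and Hölder's inequality show that

$$X_s=1+|G(t_0,s)|+\int_s^{t_0}|k(r)G(r,s)|\,dr$$

is bounded in $L^p$, uniformly in $s$ and $K$. Put $I(t)=\sup_{s\le t_0}\int_{t_0}^t|Q(r,s)|\,dr$. On the new window, regard the memory of times before $t_0$ as part of the input. The input of $G(\cdot,s)$ then has total variation at most $X_sI(t)$, and the remaining memory kernel is bounded by $q(\kappa_0)$. Thus (B2) gives

$$|G(t,s)|+\int_{t_0}^t|k(r)G(r,s)|\,dr\le Ce^{2\kappa Y^2}X_s(1+I(t)).\tag{C1}$$

Let $k^*=\sup_{t\le T}|k(t)|$. By (A1) and (A4), $\mathbb Ek^*\le C$. Integrate (4) over $[t_0,t]$ and split the expectation according to whether $k^*\le B$, for $B\ge1$. Using the first term of (C1) on this event and the second on its complement, we get

$$I(t)\le CB\int_{t_0}^t(1+I)+C\sup_s\mathbb E\big[e^{2\kappa Y^2}X_s;\,k^*>B\big]\,(1+I(t)).$$

The variables $e^{2\kappa Y^2}X_s$ are uniformly integrable. For a large constant $B$, the last term is at most $(1+I)/2$. Gronwall's inequality gives $I\le C$.

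Apply the same window estimate to $h$, with coefficient $f_K/h\ge-Y^2$. By Lemma 4(a) on $[0,t_0]$, its input has total variation at most $CZ^2$, and $|h(t_0)|\le CZ^4$. Hence $|h(t)|\le Ce^{2\kappa Y^2}Z^4$, and

$$|k(t)G(t,s)|\le Ce^{6\kappa Y^2}Z^8X_s .$$

The right side has bounded expectation, by Hölder's inequality. Then (4) bounds $Q(t,s)$. Finitely many steps prove (i).

**Removing the clipping —** Let $x(t)=|w-w^K|^2/N$ and $\delta_\mu=h_\mu-h_\mu^K$. Both vectors lie on the sphere, so the multipliers contribute $-(\hat\nu+\hat\nu^K)x$ to $\dot x$. Since $\partial_hf\ge-y^2$,

$$\dot x\le Cx+\frac2N\sum_\mu y_\mu^2\delta_\mu^2+C\sqrt{e_K},\qquad 
e_K=\frac1N\sum_\mu(|h^K_\mu|+y_\mu)^6\,\mathbf 1\{|h_\mu^K|>2K\text{ or }y_\mu>K\}.$$

By (A2) and (A3), $N^{-1}\sum\delta_\mu^4\le C(1+e_K)$. Split the middle sum at $y_\mu^2=B$. By Cauchy–Schwarz it is at most $CBx+Ce^{-B/16}(1+\sqrt{e_K})$, for all $B\ge1$. Optimizing over $B$ gives

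$$\dot x\le Cx\log(C/x)+C\sqrt{e_K},\qquad x(0)=0.$$

By the moment convergence of Appendix A and the bound $|h|\le CZ^4$, the integral $\int_0^Te_K$ tends to zero in probability as $N\to\infty$ and then $K\to\infty$. Osgood's lemma gives (ii). The clipped covariances are then Cauchy in $K$, and the last assertion follows. ∎

## Appendix D. Properties of the exponent

Let $F(\ell)=[2(1-e^{-\ell})]^{-1}$ and $X=\log(1+t/t_c)$, so that $\gamma(t)=\min\{1,\min_nF(X/n)^n\}$. Only the $n$ with $X/n>\log2$ matter. Hence $\gamma$ is positive, continuous and nonincreasing.

The function $\log F$ is decreasing and convex. Among products $\prod_iF(\ell_i)$ with a given number of factors and $\sum\ell_i\le X$, the smallest therefore has equal $\ell_i$ summing to $X$. This gives

$$\gamma(t)\le\gamma(r)\,F\Big(\log\frac{t_c+t}{t_c+r}\Big)=\gamma(r)\frac{t_c+t}{2(t-r)},\qquad 0\le r<t.\tag{D1}$$

For $t>t_c$, take an optimal $n$, and put $t_j=t_c(e^{jX/n}-1)$ for $0\le j\le n$. By definition $\gamma(t_j)\le F(X/n)^j$. Iterating (D1) from $t_j$ to $t_n=t$ shows that equality holds. For $j\ge1$ we can thus define

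$$u_j=\frac{2\gamma(t_j)}{t_c+t_j}=\frac{\gamma(t_{j-1})}{t_j-t_{j-1}}.\qquad\text{Then}\quad u_1>\dots>u_n,\quad \gamma(r)\ge u_j(t_j-r)\ \text{ on }[0,t_j].\tag{D2}$$

The function $n\mapsto n\log F(X/n)$ is convex, and the branches $n=1,2$ cross at $t=8t_c$. Different branches have different slopes in $X$, which produces the kinks. Finally, $-\log F(\ell)/\ell$ has a smooth interior maximum $p_*$, characterized by $\max_{0<r<1}2r^{p_*}(1-r)=1$. The points $X/n$ come within $O(1/X)$ of the maximizer. Hence $-\log\gamma=p_*X+O(1/X)$, which is (6).

## Appendix E. Short times and the upper bound

Put $L=\log(1/\epsilon)$. We estimate the clipped distance $d$ uniformly in $K\ge L$. By Theorem 1 the estimates pass to $d_\epsilon$. All $o(1)$ terms refer to $\epsilon\to0$ and are uniform in $K$ and in time.

For $\vartheta\in[-1,1]$, the input $\bar z+\vartheta\Delta/2$ is admissible. Let $h_\vartheta$ be the corresponding solution, $\sigma_\vartheta$ its exit time, and $J_\vartheta=|\partial_\vartheta h_\vartheta|$. By (B1) and Lemma 4,

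$$|\Delta h|\le\int_{-1}^1J_\vartheta\,d\vartheta,\qquad 
J_\vartheta(t)\le|\Delta(t)|+e^{CZ^{16/9}}\int_0^te^{Y^2(\sigma_\vartheta\wedge t-r)_+}|\Delta(r)|\,dr.\tag{E1}$$

**Short times —** We have $|\Delta f|\le CZ^2|\Delta h|$. Split (A6) at $Z^2=B$ and use (A5). For fixed $p>2$ and all $B\ge1$,

$$|\dot D|\le CBD+Ce^{-cB}\|\Delta h\|_p^2.\tag{E2}$$

Fix $T_1<t_c$, and choose $2<p<q$ with $(q-1)T_1<t_c$. The process $\Delta$ is Gaussian. So (E1), Lemma 4(d) and Hölder's inequality give $\|\Delta h(t)\|_p\le C\sup_{r\le t}d(r)$ for $t\le T_1$.

Taking $B=1$ in (E2) yields $d\le C\epsilon$ on $[0,T_1]$. Optimizing over $B$ then shows that $x=D/\epsilon^2$ satisfies $|\dot x|\le Cx\log(C/x)$. Thus $d\ge c\epsilon$ on $[0,T_1]$.

On all of $[0,T]$ we have $\|\Delta h\|_4\le C$, and hence $|\dot D|\le CD\log(C/D)$. Applying this on $[T_1,t_c]$ and letting $T_1\uparrow t_c$ gives $d(t_c)\ge\epsilon^{1+o(1)}$.

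**A typical event —** Let $\mathcal E$ be the event on which

$$Z\le L^{11/20}\qquad\text{and}\qquad|\Delta(r)|\le L(d(r)+\epsilon)\ \text{ for all }r\le T .$$

Its complement has probability smaller than any power of $\epsilon$. For the second condition, use Gaussian tails on a grid of mesh $\epsilon^4$, and the $1/2$-Hölder continuity of $\Delta$ and $d$ between grid points. On $\mathcal E$ we have $Y=|h_0|$ and $e^{CZ^{16/9}}=\epsilon^{-o(1)}$.

**Proposition 5.** *We have $d(t)\le\epsilon^{\gamma(t)-o(1)}$ on $[0,T]$.*

*Proof.* Fix $\kappa>0$ and put $\beta(t)=e^{-\kappa(1+t)}\gamma(t)$. We show that $d<\epsilon^\beta$ on $[0,T]$ for small $\epsilon$. This holds at time zero. Suppose that $d\le\epsilon^\beta$ on $[0,t]$. By (A1), (A5) and (A6), for fixed $\delta>0$,

$$\dot D\le C_1\delta LD+2\alpha\,\mathbb E[Y^2\Delta h^2;\,Y^2\ge\delta L],\tag{E3}$$

where $C_1$ does not depend on $\delta$. Choose $\delta$ so that $C_1\delta=2\kappa\beta(T)$. We claim that the expectation at time $t$ is at most $\epsilon^{2\beta(t)+c}$, with $c>0$ independent of $t$.

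The contribution of $\mathcal E^c$ is negligible. Split the first integral in (E1) at $J_\vartheta=1$, and use $|\Delta h|\le CZ^4$. On $\mathcal E$ this gives

$$Y^2\Delta h^2\le\epsilon^{-o(1)}\int_{-1}^1\min(J_\vartheta,J_\vartheta^2)\,d\vartheta .$$

Fix $\vartheta$. The event $\sigma_\vartheta=0$ contributes at most $\epsilon^{\delta/2+2\beta(t)-o(1)}$. Divide the remaining event into polynomially many cells in $L$, of the form

$$Y^2\in[uL,uL+1],\qquad \sigma_\vartheta\wedge t\in(s,s+1/L],\qquad u\ge\delta,\quad s<t.$$

By Lemma 4(d), a cell has probability at most $\epsilon^{u(t_c+s)-o(1)}$. By (E1), its contribution is at most $\max_{r\le t}\epsilon^{\Gamma-o(1)}$, where

$$\Gamma=u(t_c+s)+\max(a,2a),\qquad a=\beta(r)-u(s-r)_+ .$$

If $s-r\le t_c/4$, then $\Gamma\ge2\beta(t)+\delta t_c/2$.

Otherwise $\Gamma$ is piecewise linear in $u\ge0$, with one break at $a=0$, and it increases beyond the break. By (D1) and the monotonicity of $\gamma$,

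$$\Gamma\ge\beta(r)\min\Big\{2,\frac{t_c+s}{s-r}\Big\}\ge2e^{-\kappa(1+r)}\gamma(s)\ge2\beta(t)\,e^{\kappa t_c/4}.$$

This proves the claim, and the same argument applies at all earlier times.

Now integrate (E3), using $\beta(r)-\beta(t)\ge\kappa\beta(T)(t-r)$ and $D(0)\le\epsilon^2$. We obtain $D(t)\le C\epsilon^{2\beta(t)+c'}$ with $c'>0$. So $d$ can never reach $\epsilon^\beta$. Letting $\kappa\to0$ finishes the proof. ∎

Theorem 2 is now proved for $t\le t_c$.

## Appendix F. The lower bound

Let $\sigma,\sigma'$ be the exit times of $h,h'$. For fixed $s,u>0$, define the *splitting event*

$$\mathcal S(s,u)=\mathcal E\cap\big\{Y^2\in[uL,uL+1],\ \ \sigma,\sigma'\le s,\ \ h(\sigma)h'(\sigma')<0\big\},$$

and let $\varsigma$ be the sign of $h(\sigma)$. Since $11/20<9/16$, we have $Z\le Y^{9/8}$ on this event for small $\epsilon$.

By Lemma 4(b), $\varsigma h\ge\sqrt Y-1$ after time $\sigma$. By the same lemma, $\varsigma h'<\sqrt Y/2$ at all times, since otherwise $h'$ could not exit on the opposite side. The symmetric statements also hold. Therefore

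$$\varsigma\,\Delta h\ge1\quad\text{on }[\sigma\wedge\sigma',T].\tag{F1}$$

By (A5), $D(s)\ge c\,\mathbb P(\mathcal S(s,u))$. The first lemma below bounds this probability from below. The second controls the sign of $\Delta h$ before the exit, which prevents cancellations in the next generation.

**Lemma 6.** *Let $g_1$ be a standard Gaussian variable in the closed linear span of $\Delta$, and put $\phi(r)=\mathbb E[\Delta(r)g_1]$. Suppose that, for some $c>0$,*

$$\phi(s)+\int_0^sW(r)\phi(r)\,dr\ge\epsilon^{-c}\quad\text{whenever}\quad\sup_{r\le s}|\log W(r)-uL(s-r)|\le L^{2/3}.\tag{F2}$$

*Then $\mathbb P(\mathcal S(s,u))\ge\epsilon^{u(t_c+s)+o(1)}$.*

*Proof.* Decompose $\bar z=\psi g+\bar z^\perp$ as in Lemma 4(d), with $\varrho=c_0\cos(\epsilon/2)$. Also write $\Delta=\phi g_1+\Delta^\perp$. Then $g$, $g_1$ and $(h_0,\bar z^\perp,\Delta^\perp)$ are independent. Condition on values of the last triple with

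$$h_0^2\in[uL,uL+1],\qquad\|\bar z^\perp\|+\|\Delta^\perp\|\le CY,\qquad|\Delta^\perp(0)|\le1 .$$

Such values have total probability $\epsilon^{u/2+o(1)}$.

Let $\tilde f$ be the $C^1$ function that equals $f_K$ on $[-\sqrt Y,\sqrt Y]$ and is affine on each side of this interval. All its secant slopes are unstable. Let $\Phi(x)$ be the value at time $s$ of the solution of (2) with force $\tilde f$ and input $x$. For every input $x$ we have two facts.

- By (B4), $g\mapsto\Phi(x+g\psi)$ is increasing, with slopes $e^{Y^2s+O(Y)}$.
- By (B1), (B4) and (F2), $a\mapsto\Phi(x+a\phi)$ is increasing, with slopes at least $\epsilon^{-c}$. Here $W(r)=G(s,r)|k(r)|$, with $k$ the secant slope.

Put $x_\pm(g)=\bar z^\perp+g\psi\pm\Delta^\perp/2$, and let $g_\pm$ be the zero of $\Phi(x_\pm(g))$. Apply (B4) to the solution itself, with coefficient $\tilde f(h)/h$. It shows that $\Phi(x)=0$ forces $|x(0)|\le2|\dot x|_2/Y$. Hence $g_\pm=-m_0h_0/\varrho+O(1)$.

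Suppose $g_+\le g_-$. The other case is symmetric, with the sign of $g_1$ reversed. Take

$$g\in[g_+,\,g_++e^{-Y^2s}],\qquad g_1\in[1,2].$$

This has conditional probability at least $\epsilon^{um_0^2/2c_0^2+us+o(1)}$. Since $z=x_+(g)+g_1\phi/2$ and $z'=x_-(g)-g_1\phi/2$,

$$\Phi(z)\ge\tfrac12\epsilon^{-c}>Y,\qquad\Phi(z')\le e^{CY}-\tfrac12\epsilon^{-c}<-Y .$$

The total probability is at least $\epsilon^{u(t_c+s)+o(1)}$, and this remains true after intersecting with $\mathcal E$.

The true and modified solutions agree until they exit, so $\sigma,\sigma'\le s$. At the exit, Lemma 4(a) gives $P\ge\sqrt Y-CY^{1/4}$, whereas $|\dot z|_2/Y$ and $|\dot z'|_2/Y$ are at most $Y^{1/8}$. By (B3), each modified solution keeps its sign after exiting. Thus $h(\sigma)>0>h'(\sigma')$. ∎

**Lemma 7.** *Fix $0<\tilde u<u$, and let $H(r)=H_0e^{\tilde uLr}$ with $H(s)=o(1)$. If $|\Delta|\le H$ on $[0,s]$, then on $\mathcal S(s,u)$ we have $\varsigma\Delta h\ge-CH$ on $[0,s]$.*

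*Proof.* By (F1), it suffices to work on $[0,\sigma\wedge\sigma']$, where the secant slope $k=\Delta f/\Delta h$ is unstable. Put $U=\Delta h-\Delta$, $V=\int_0^t|k\Delta h|$ and $P=|U|-\theta_0V$. The computation of (B3) gives

$$\dot P\ge\omega P-2Y^2H,\qquad\dot V\le Y^2(|U|+H).$$

Let $B=2Y^2/(\omega-\tilde uL)$, so that $2\le B\le C$. Then $\frac d{dt}(P-BH)\ge\omega(P-BH)$. Once $P\ge BH$, this inequality therefore persists, and $\Delta h$ has a constant sign from then on.

Before that moment, $|U|\le BH+\theta_0V$, and so $\dot V\le CY^2H+2\Lambda V$. This gives $V\le CY^2H$ and $|\Delta h|\le CH$. Since $\varsigma\Delta h\ge1$ at time $\sigma\wedge\sigma'$, the moment does occur, and the constant sign is $\varsigma$. ∎

**Induction over generations —** Fix $t\in(t_c,T]$, and take $t_j,u_j$ from (D2). We prove that for $1\le j\le n$ and all $u>u_j$ sufficiently close to $u_j$,

$$\mathbb P(\mathcal S(t_j,u))\ge\epsilon^{u(t_c+t_j)+o(1)}.\tag{F3}$$

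It suffices to verify (F2) with $s=t_j$. By Proposition 5 and (D2),

$$d(r)+\epsilon\le\epsilon^{u_j(t_j-r)-o(1)}\qquad\text{for }r\le t_j.\tag{F4}$$

*The first generation.* Take $g_1=\Delta(0)/d(0)$, so that $\phi(0)=d(0)\ge c\epsilon$. By (A5), (A6), Hölder's inequality and the short-time bound, $|\dot\phi|\le C\epsilon$ on $[0,t_c/2]$. Hence $\phi\ge c\epsilon$ on a fixed interval $[0,r_0]$ with $0<r_0<t_1$.

Since $u_1t_1=1$, the interval $[0,1/L]$ contributes at least $\epsilon^{-(u-u_1)t_1+o(1)}$ to (F2). Negative contributions come only from $r\ge r_0$. As $|\phi|\le d$, (F4) bounds them, including the boundary term, by $\epsilon^{-(u-u_1)(t_1-r_0)-o(1)}$. So (F2) holds.

*The next generation.* Assume (F3) for $j$. Take $u>u_{j+1}$ so close to $u_{j+1}$ that

$$(u-u_{j+1})\,t_{j+1}<u\,(t_{j+1}-t_j).\tag{F5}$$

By (D2), $u_j(t_c+t_j)/2=u_{j+1}(t_{j+1}-t_j)$. We can therefore choose $u'>u_j$ for which (F3) holds and

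$$u'(t_c+t_j)/2<u\,(t_{j+1}-t_j).\tag{F6}$$

Let $\mathcal S=\mathcal S(t_j,u')$ and $p=\mathbb P(\mathcal S)$. By (A5) and Cauchy–Schwarz, the linear functional

$$\sum_ib_i\Delta(r_i)\ \longmapsto\ \frac1{C\sqrt p}\,\mathbb E\Big[\varsigma\mathbf 1_{\mathcal S}\sum_ib_i\Delta h(r_i)\Big]$$

is well defined and has norm at most one. By the Riesz theorem it is represented by a variable $g_1$ in the closed span of $\Delta$, with variance at most one. Put $\phi(r)=\mathbb E[\Delta(r)g_1]$. Normalizing $g_1$ multiplies $\phi$ by a factor of at least one, so it is enough to check (F2) for this $\phi$.

By (F1), $\phi\ge c\sqrt p$ on $[t_j,t_{j+1}]$. On $\mathcal E$, (F4) for the index $j+1$ allows us to apply Lemma 7 with $\tilde u=u_{j+1}<u'$. This gives

$$\phi(r)\ge-\sqrt p\;\epsilon^{u_{j+1}(t_{j+1}-r)-o(1)}\qquad\text{for }r\le t_j .$$

The positive part of (F2) is therefore at least $\sqrt p\,\epsilon^{-u(t_{j+1}-t_j)+o(1)}$. The negative part is at most $\sqrt p\,\epsilon^{-(u-u_{j+1})t_{j+1}-o(1)}$. By (F5) the positive part dominates. By (F3) and (F6) it exceeds $\epsilon^{-c}$ for some $c>0$. Lemma 6 now gives (F3) for $j+1$.

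Finally, take $j=n$ and let $u\downarrow u_n$. Since $u_n(t_c+t)=2\gamma(t)$, we obtain $d(t)\ge\epsilon^{\gamma(t)+o(1)}$. Together with Appendix E, this proves Theorem 2. ∎

## Appendix G. Ridge regularization

The variant considered in [1] replaces $\hat\nu$ by a constant $\lambda\ge0$ and starts from $w(0)=m_0w^{(0)}+\zeta$, with $m_0\ge0$. Theorems 1 and 2 hold for it with

$$c_0=1,\qquad t_c=\frac{1+m_0^2}2 ,$$

for every $\lambda\ge0$.

The construction of $\nu$ is now unnecessary. Energy dissipation applies to $\mathcal L+\lambda|w|^2/2$ and gives $|w(t)|^2\le CN$ on $[0,T]$, which replaces the spherical constraint. After deleting a sample, the Gaussian variable of Appendix A has variance at most $C_K$, provided the remaining matrix has bounded norm. In Appendix C the multipliers contribute $-2\lambda x$. The rest of the proof uses only (2)–(4), (A1)–(A6) and the initial law $z(0)=m_0h_0+c_0g$, and is unchanged.
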